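# Sharp separation thresholds for counting communities from the sum of the layers of a multi-layer stochastic block model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many methods for multi-layer networks work with the sum of the $L$ adjacency matrices. Their guarantees, including those stated for Qing's goodness-of-fit test for the number of communities $K$, assume that communities differ in their average connectivity across layers. We determine how far this assumption can be weakened for procedures that observe only the sum. We consider $n$ nodes, $K=n^{o(1)}$ balanced communities and edge probabilities in $[\delta,1-\delta]$, and measure separation by the Wasserstein distance between the empirical distributions of the layer-wise edge probabilities. If $L=n^{\alpha+o(1)}$ with $\alpha>0$ and $1/\alpha$ not an integer, the critical separation for estimating $K$ is $(1-2\delta)\kappa_r$. Here $r=2+\lfloor1/\alpha\rfloor$, and $\kappa_r$ is the worst-case error in approximating a 1-Lipschitz function on $[-1,1]$ by a polynomial of degree $r$. If $(\log n)^2\le L=n^{o(1)}$, the critical separation is asymptotic to $\frac\pi2(1-2\delta)\log(L/\log n)/\log n$. Above these thresholds, one polynomial-time sequential test is consistent. Below them, no function of the sum is. The sum can therefore reveal communities whose averages coincide, but this ability deteriorates as layers are added.

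## 1 Introduction

Multi-layer networks record several kinds of interaction, or several periods of observation, on one set of nodes [1]. Examples include daily contact networks, trade networks split by product, and gene networks at successive stages of development. The simplest way to analyze such data is to add the layers, and sometimes the sum is all that is kept.

The standard model for communities in these networks is the multi-layer stochastic block model (multi-layer SBM). Clustering the sum is consistent under conditions on the average connectivity matrix [2, 3], and summing identically distributed layers improves detectability [4]. Layers can also cancel. This led Lei and Lin [5] to sum squared adjacency matrices instead, and Lei, Zhang and Zhu [6] found the statistical and computational thresholds of a canceling model in which every layer is observed.

For a single layer, the number of communities $K$ can be estimated by sequential goodness-of-fit tests [7, 8, 9]. For several layers, Arts [10] studies penalized model selection, and Qing [11] proposes two sequential tests, NAST and SR-NAST, based on the cubic trace of a normalized sum of the layers. A directed version is studied in [12]. The power and consistency theorems of [11] are stated under its Assumption 4, which requires the rows of the average connectivity matrix to be separated. We ask what separation is really needed to count communities from the sum. Our contributions are as follows.

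- **A test that needs no separation of averages.** For balanced communities, we give a polynomial-time estimator of $K$ that uses only the sum. Suppose that $L\to\infty$ and that the communities are separated by a constant in one of the first $r$ moments of their layer-wise edge probabilities, with $r\ge2$ fixed. The estimator is then consistent when $K^4L^{r-2}(\log n)^2=o(n)$. It does not need to know $r$.
- **A matching lower bound.** Let $r\ge3$ be fixed, and let the edge probabilities be bounded away from 0 and 1. When the first $r-1$ moments agree and $L^{r-2}/n\to\infty$, we construct models with $K_0$ and $K_0+1$ communities that no function of the sum can distinguish.
- **The exact threshold.** For $K=n^{o(1)}$ balanced communities and edge probabilities in $[\delta,1-\delta]$, we find the critical Wasserstein separation together with its constant. We do so for $(\log n)^2\le L=n^{o(1)}$, and for $L=n^{\alpha+o(1)}$ whenever $\alpha>0$ and $1/\alpha$ is not an integer.

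The lower bound concerns functions of the sum. It does not restrict methods that inspect individual layers, such as the clustering step and the variance normalization of [11]; see Remark 1.

Several ideas come from earlier work. The sum is a weighted SBM, where recovery is governed by a divergence between edge laws [13]. Its edge laws are Poisson binomial, and matching moments is known to bring such laws close together [14, 15]. The cosine pair in Section 6 is adapted from Diakonikolas, Kane and Stewart [15]. Bounding Wasserstein distance by moments follows Kong and Valiant [16], and the duality with polynomial approximation is a classical lower-bound device [17]. We also use kernel mean embeddings [18] and a standard analysis of spectral clustering [19]. To our knowledge, the thresholds below are new.

Section 2 introduces the model, and Section 3 compares the relevant distances. Section 4 presents the test. Section 5 gives the lower bound and the main theorem, Section 6 an example, and Section 7 concludes. All proofs are in the appendices.

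## 2 Multi-layer stochastic block model

**Definition 1 (Multi-layer SBM and its sum).** Let $\theta\in[K]^n$ be a label vector and let $B_1,\dots,B_L\in[0,1]^{K\times K}$ be symmetric. The adjacency matrices $A_\ell$ are symmetric with zero diagonal, and the variables $A_{\ell,ij}\sim\mathrm{Bernoulli}(B_{\ell,\theta_i\theta_j})$, for $i<j$ and $\ell\in[L]$, are independent. We observe only $S=\sum_\ell A_\ell$.

Fix $\delta,c_0\in(0,1/2)$. The following conditions are Assumptions 1 and 2 of [11].

**Assumption 1.** Every entry of every $B_\ell$ lies in $[\delta,1-\delta]$.

**Assumption 2.** Every community has at least $c_0n/K$ nodes.

An *$L$-point profile* is the uniform distribution on a list of $L$ numbers, with repetitions allowed. Let $\mu_{kl}$ be the profile of $B_{1,kl},\dots,B_{L,kl}$. If $\mu$ is the profile of $p_1,\dots,p_L$, the corresponding entries of $S$ have characteristic function
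$$\varphi_\mu(t)=\prod_{\ell=1}^L(1-p_\ell+p_\ell e^{it}).$$
The roots of this polynomial in $e^{it}$ determine $\mu$. Two blocks therefore have the same edge law in $S$ exactly when their profiles agree.

**Definition 2 (Separation).** For a distance $\rho$ between profiles, put
$$\rho^*=\min_{k\ne k'}\max_{l}\rho(\mu_{kl},\mu_{k'l}),$$
with $\rho^*=\infty$ when $K=1$.

Assumption 4 of [11] says that $\rho^*\ge\eta$ when $\rho$ is the absolute difference of means. We replace it by $W_1^*\ge\eta$, where $W_1$ is the Wasserstein distance. This condition is weaker, and $W_1^*>0$ says exactly that no two communities have the same edge laws in $S$.

Throughout, $C$ and $c$ are positive constants that may change from line to line. They depend at most on $\delta$, $c_0$ and the constant $\gamma$ of Section 4. The operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$.

## 3 Distances between layer profiles

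Define
$$\Delta_r(\mu,\nu)=\max_{1\le j\le r}\Big|\int p^j\,d(\mu-\nu)(p)\Big|,\qquad 
\kappa_r=\sup_{f}\ \inf_{\deg q\le r}\ \max_{[-1,1]}|f-q|,$$
where $f$ ranges over 1-Lipschitz functions and $q$ over polynomials. We use
$$\kappa_r\ge\frac1{r+1},\qquad \lim_{r\to\infty}r\kappa_r=\frac\pi2. \tag{1}$$
The limit is Nikol'skii's theorem [20]. The inequality is checked in Appendix A.1.

The first lemma identifies how far apart two profiles can be when their moments agree. Part (b) matches the moments exactly using equal weights. This matters, because the rounding error of an approximate match could be visible in $S$.

**Lemma 1.** Let $r\ge1$.

(a) Any two distributions on $[\delta,1-\delta]$ satisfy $W_1\le(1-2\delta)\kappa_r+C^r\Delta_r$.

(b) For every integer $m>12r(r+1)$, there are two $m$-point profiles on $[\delta,1-\delta]$ with $\Delta_r=0$ and $W_1\ge(1-Cr^2/m)(1-2\delta)\kappa_r$.

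Next we measure how much of a moment difference survives summation. For $L$-point profiles, let
$$d(\mu,\nu)^2=\mathbb E_t|\varphi_\mu(t)-\varphi_\nu(t)|^2,\quad t\sim N(0,1/L),\qquad\text{and}\qquad I_r=L^2\Big(\frac rL\Big)^r.$$

**Lemma 2.** There is an absolute constant $C_0$ such that, whenever $2\le r\le L/36$ and $\Delta_r(\mu,\nu)\ge(C_0r/L)^{r/2}$,
$$d(\mu,\nu)\ge C_0^{-r}\sqrt{I_r}\,\Delta_r(\mu,\nu).$$

For fixed $r$, the quantity $I_r$ has order $L^{2-r}$. A difference in second moments stays visible however many layers are added, while differences in higher moments fade.

## 4 Proposed test statistic and its theoretical properties

Choose unit vectors $\psi(0),\dots,\psi(L)\in\mathbb R^{L+1}$ with
$$\langle\psi(s),\psi(s')\rangle=e^{-(s-s')^2/(2L)}=\mathbb E_te^{it(s-s')}.$$
Let $U$ be the $n\times n(L+1)$ matrix whose $(i,j)$ block is $\psi(S_{ij})^\top$ for $i\ne j$, and zero for $i=j$. The procedure below depends on $U$ only through its Gram matrix
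$$(UU^\top)_{ii'}=\sum_{j\ne i,i'}e^{-(S_{ij}-S_{i'j})^2/(2L)}.$$
Fix a polynomial-time $k$-means algorithm with a constant approximation ratio $\gamma$, such as that of [21].

**Algorithm 1 (Sequential kernel test).** The inputs are $S$, $L$ and a threshold $t_n$. For $K_0=1,2,\dots$:

1. Compute a best rank-$K_0$ approximation $\widehat U$ of $U$.
2. Partition the rows of $\widehat U$ into at most $K_0$ classes by $k$-means. Let $\Pi$ be the orthogonal projection onto vectors that are constant on each class.
3. Compute $R(K_0)=\|(I-\Pi)U\|/\sqrt{nK_0}$.
4. If $R(K_0)\le t_n$, return $\widehat K=K_0$.

**Theorem 1 (Null bound and power).** Under Assumption 2, there is a random variable $Z\ge0$ with $\mathbb EZ^2\le C$ such that
$$R(K)\le CZ,\qquad R(K_0)\ge\frac{c_0\sqrt n\,d^*}{2K^2}-Z\quad\text{for all }K_0<K.$$

No bound on the number of misclustered nodes is assumed. Combining Theorem 1 with Lemma 2 gives consistency.

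**Theorem 2 (Consistency).** Suppose that Assumption 2 holds and $t_n\to\infty$. If $K\ge2$, suppose also that for some $r=r(n)$ with $2\le r\le L/36$,
$$\Delta_r^*\ge\Big(\frac{C_0r}L\Big)^{r/2}\qquad\text{and}\qquad\frac{nI_r(\Delta_r^*)^2}{C_0^{2r}K^4t_n^2}\to\infty .$$
Then $\mathbb P(\widehat K=K)\to1$.

For fixed $r$, with $\Delta_r^*$ bounded below and $L\to\infty$, the condition reduces to $K^4t_n^2L^{r-2}=o(n)$. Assumption 4 of [11] is covered by $r=2$, with no upper bound on $L$.

## 5 Lower bound and the sharp separation threshold

Fix $K_0\ge1$. Put $m=\lfloor L/2\rfloor$, and let $\mu,\nu$ be $m$-point profiles on $[\delta,1-\delta]$. Set aside $K_0-1$ communities of $\lfloor n/(K_0+1)\rfloor$ nodes each, and call the set of remaining nodes $V$. In every layer, each of these $K_0-1$ communities has probability $1-\delta$ internally and $\delta$ towards all other nodes. Inside $V$, define the first $2m$ layers as follows.

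- Under $\mathbb P_0$, the set $V$ is one community with profile $(\mu+\nu)/2$.
- Under $\mathbb P_1$, independent fair signs split $V$ into two communities. The profile is $\mu$ within each and $\nu$ between them, with every point used twice.

If $L$ is odd, the last layer has probability $1/2$ throughout $V$. Both models satisfy Assumption 1 and have $W_1^*\ge(2m/L)W_1(\mu,\nu)$. Assumption 2 holds for large $n$ under $\mathbb P_0$, and with probability tending to one under $\mathbb P_1$.

**Theorem 3 (Lower bound).** There is $C_1=C_1(\delta)$ with the following property. Let $r=r(n)\ge3$, and suppose that $\mu$ and $\nu$ have the same first $r-1$ moments. If $L/\log n\to\infty$ and $nC_1^rI_r\to0$, then the total variation distance between the laws of $S$ under $\mathbb P_0$ and $\mathbb P_1$ tends to zero.

Theorems 2 and 3 are governed by the same quantity $nI_r$. This yields the main result. Fix a sequence $K_{\max}$ with $2\le K_{\max}=n^{o(1)}$. Let $\mathcal P(\eta)$ be the class of models that satisfy Assumptions 1 and 2, $K\le K_{\max}$ and $W_1^*\ge\eta$.

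**Theorem 4 (Sharp separation threshold).** Consider either of the following regimes.

(a) $L=n^{\alpha+o(1)}$, where $\alpha>0$ is fixed and $1/\alpha$ is not an integer. Put
$$\eta_n=(1-2\delta)\,\kappa_{2+\lfloor1/\alpha\rfloor}.$$

(b) $(\log n)^2\le L=n^{o(1)}$. Put
$$\eta_n=\frac\pi2(1-2\delta)\frac{\log(L/\log n)}{\log n}.$$

Then for every fixed $\epsilon\in(0,1)$, Algorithm 1 with $t_n=\log n$ satisfies
$$\sup_{\mathcal P((1+\epsilon)\eta_n)}\mathbb P(\widehat K\ne K)\to0 .$$
Conversely,
$$\liminf_{n\to\infty}\ \inf_{\widetilde K}\ \sup_{\mathcal P((1-\epsilon)\eta_n)}\mathbb P(\widetilde K\ne K)\ge\frac12,$$
where the infimum is over all estimators based on $S$, including randomized ones.

In regime (a) the threshold is a staircase in $\alpha$. The sum shows two moments of each profile when $\alpha>1$, three when $1/2<\alpha<1$, four when $1/3<\alpha<1/2$, and so on. With polynomially many layers, the worst-case separation needed stays bounded away from zero. In regime (b) it tends to zero, but only logarithmically. In both regimes a polynomial-time procedure attains the information-theoretic constant.

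## 6 An example with periodic layers

Fix an integer $r\ge3$ and $h\in(0,1/2-\delta]$, and let $L\to\infty$ through multiples of $2r$. Assign the nodes to two communities by independent fair signs. Let the within- and between-community probabilities oscillate with period $r$, half a step out of phase:
$$a_\ell=\frac12+h\cos\frac{2\pi\ell}r,\qquad b_\ell=\frac12+h\cos\frac{(2\ell+1)\pi}r .$$
Both average to $1/2$, so Assumption 4 of [11] fails.

**Corollary 1.** In this model the following hold.

(a) If $L^{r-2}=o(n)$ and $t_n\to\infty$ slowly enough, Algorithm 1 returns 2 with probability tending to one.

(b) If $L^{r-2}/n\to\infty$, the law of $S$ is within total variation distance $o(1)$ of its law in the one-community model with probabilities $\frac12+h\cos(\pi\ell/r)$.

(c) For any diverging thresholds, NAST and SR-NAST return 1 with probability tending to one.

For a weekly cycle, $r=7$, the sum shows the communities when $L\ll n^{1/5}$ and loses them when $L\gg n^{1/5}$.

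**Remark 1.** The restriction to $S$ is essential. In this example the single layer $\ell=r$ has a constant gap between $a_\ell$ and $b_\ell$. Even the layer densities $\hat p_\ell$ carry extra information. The normalizer $\sum_\ell\hat p_\ell(1-\hat p_\ell)$ of [11] exceeds $\operatorname{Var}(S_{ij})$ by about $\frac14\sum_\ell(a_\ell-b_\ell)^2$. Part (c) shows that the tests of [11] do not exploit this discrepancy. Our lower bound does not apply to tests that do.

## 7 Conclusion

Separation of average connectivity is not necessary for counting communities from the sum of the layers. For dense, balanced models with $n^{o(1)}$ communities, Theorem 4 gives the exact Wasserstein separation that can replace it in two regimes of $L$. We have not determined the threshold at the exponents $\alpha=1,1/2,1/3,\dots$ or for $L<(\log n)^2$. Sparse layers, polynomially many communities, and procedures that also observe the layer densities are natural next cases.

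## Appendix A Proofs of theoretical results

### A.1 Proof of Lemma 1

**Part (a).** Let $f$ be 1-Lipschitz on $[\delta,1-\delta]$ with $f(1/2)=0$, and let $q$ be its best approximation of degree at most $r$. By rescaling, $|f-q|\le(1-2\delta)\kappa_r/2$. Since $|q|\le1$ on the interval, the absolute values of its coefficients sum to at most $C^r$. Hence
$$\Big|\int f\,d(\mu-\nu)\Big|\le(1-2\delta)\kappa_r+C^r\Delta_r .$$
Taking the supremum over $f$ proves (a).

The same argument shows that two distributions on $[-1,1]$ with equal first $r$ moments have $W_1\le2\kappa_r$. Put $N=r+1$, and consider the profiles of $\cos(2\pi j/N)$ and of $\cos((2j+1)\pi/N)$, $j\in[N]$. They integrate each Chebyshev polynomial $\mathsf T_1,\dots,\mathsf T_r$ to zero, so their first $r$ moments agree. Their distribution functions differ by $\pm1/N$ almost everywhere on $[-1,1]$, so $W_1=2/N$. This proves the inequality in (1).

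**Part (b).** We work on $[-1,1]$ and rescale at the end. By compactness, some 1-Lipschitz $f$ attains $\kappa_r$. By the Hahn–Banach theorem, there is a signed measure of total variation one that annihilates polynomials of degree at most $r$ and integrates $f$ to $\kappa_r$. Doubling its positive and negative parts gives probability measures $\mu_0,\nu_0$ with equal first $r$ moments and $W_1(\mu_0,\nu_0)\ge2\kappa_r$.

Let $m_0=m-12r(r+1)$. Let $\bar\mu,\bar\nu$ be the profiles of the $i/m_0$ quantiles of $\mu_0,\nu_0$, for $i\in[m_0]$. Each distribution function changes by at most $1/m_0$, so
$$W_1(\bar\mu,\bar\nu)\ge2\kappa_r-4/m_0 .$$
The total variation of $\mathsf T_k$ on $[-1,1]$ is $2k$. Integration by parts therefore shows that
$$e_k=m_0\int\mathsf T_k\,d(\bar\mu-\bar\nu)\quad\text{satisfies}\quad|e_k|\le4k,\qquad k\le r.$$

Apply Lemma 3 of Appendix B with $p_k=-e_k/(12r)$, for which $\sum_k|p_k|/k\le1/3$. Append $12r$ copies of the resulting $r+1$ points to the list defining $\bar\mu$. Append $12r$ copies of the zeros of $\mathsf T_{r+1}$ to the list defining $\bar\nu$. The new $m$-point profiles $\mu,\nu$ have equal integrals of $\mathsf T_1,\dots,\mathsf T_r$, and hence equal first $r$ moments.

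Both appended groups have one point between each two consecutive extrema of $\mathsf T_{r+1}$. Matching the two groups thus costs a total distance of at most 2. By the dual formula for $W_1$,
$$mW_1(\mu,\nu)\ge2m_0\kappa_r-4-24r\ge2\kappa_r(m-Cr^2),$$
where the last step uses (1). Mapping $[-1,1]$ onto $[\delta,1-\delta]$ finishes the proof. ∎

### A.2 Proof of Lemma 2

All constants in this proof are absolute. Put $\rho=\sqrt{r/L}\le1/6$, so that $\sqrt{I_r}=L\rho^r=r\rho^{r-2}\le r$. Since $\Delta_r\le1$, the conclusion holds whenever $d\ge C^{-r}$.

For complex $|t|\le1/3$ we have $|e^{it}-1|\le0.4$. Define
$$D(t)=L\int\log\big(1+p(e^{it}-1)\big)\,d(\mu-\nu)(p)=L\sum_{j\ge1}a_jt^j .$$
Then $|D|\le2L$ on this disc, so $|a_j|\le2\cdot3^j$. The coefficient $a_1$ is purely imaginary.

Let $\chi=e^D-1=(\varphi_\mu-\varphi_\nu)/\varphi_\nu$. On $[-\rho,\rho]$ we have $|\varphi_\nu|^2\ge(1-t^2/4)^L\ge e^{-r/2}$, and the $N(0,1/L)$ density is at least $c\sqrt L\,e^{-r/2}$. Therefore
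$$\int_{-\rho}^{\rho}|\chi|^2\,dt\le Ce^rd^2/\sqrt L. \tag{2}$$

**Step 1: Reduction to $|D|\le1$.** Suppose first that $L|a_1|\ge\sqrt L$. For a small constant $b>0$ and real $|t|\le b/\sqrt L$,
$$|\chi(t)|\ge|e^{La_1t}-1|-Cb^2.$$
The root mean square of $|e^{La_1t}-1|$ on this interval is $(2-2\sin y/y)^{1/2}$, where $y=b\sqrt L|a_1|\ge b$. It is therefore at least $cb$. For $b$ small enough, (2) gives $d\ge C^{-r}$.

Otherwise, $|D'|\le\sqrt L+CL\rho\le C\sqrt{rL}$ on $[-\rho,\rho]$. Recall that $|e^w-1|\ge|w|/4$ for $|w|\le1$, and that $D(0)=0$. If $|D|$ exceeds one somewhere on $[-\rho,\rho]$, then $1/2\le|D|\le1$ on a subinterval of length at least $c/\sqrt{rL}$. Again (2) gives $d\ge C^{-r}$.

We may thus assume that $|D|\le1$, and hence $|D|\le4|\chi|$, on $[-\rho,\rho]$. By (2), the root mean square of $D$ there is at most $C^rd$.

**Step 2: Taylor coefficients.** The Taylor polynomial of $D/L$ of degree $2r$ has error at most $4(3\rho)^{2r+1}$ on $[-\rho,\rho]$. A polynomial of degree $2r$ with root mean square one on $[-1,1]$ has coefficients at most $C^r$, as its Legendre expansion shows. Thus $|a_j|\rho^j\le C^r(d/L+\rho^{2r})$ for $j\le 2r$, and
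$$\max_{j\le r}|a_j|\le C^r\big(d/\sqrt{I_r}+\rho^r\big).$$

**Step 3: Moments.** With $z=e^{it}-1$, we have the identity of power series
$$\sum_{j\ge1}\frac{(-1)^{j-1}z^j}{j}\int p^j\,d(\mu-\nu)=\sum_{k\ge1}a_k\big(-i\log(1+z)\big)^k .$$
By Cauchy's estimate on $|z|=1/2$, the coefficient of $z^j$ in $\log^k(1+z)$ has modulus at most $2^j$. It vanishes for $k>j$. Hence
$$\Delta_r\le C^r\big(d/\sqrt{I_r}+\rho^r\big).$$
For $C_0$ large, the hypothesis on $\Delta_r$ gives $C^r\rho^r\le\Delta_r/2$, and the lemma follows. ∎

### A.3 Proof of Theorem 1

Let $m_{kl}=\mathbb E\psi(X)$, where $X$ has characteristic function $\varphi_{\mu_{kl}}$. Then $\|m_{kl}-m_{k'l}\|=d(\mu_{kl},\mu_{k'l})$. Write $U=M+E$, where the $(i,j)$ block of $M$ is $m_{\theta_i\theta_j}^\top$, including when $i=j$. Put $Z=\|E\|/\sqrt n$.

**Noise.** Let $E(t)$ be the matrix with entries $e^{itS_{ij}}\mathbf 1_{i\ne j}-\varphi_{\mu_{\theta_i\theta_j}}(t)$. By the definition of $\psi$, we have $\|x^\top E\|^2=\mathbb E_t\|x^\top E(t)\|^2$ for real $x$. Thus $\|E\|^2\le\mathbb E_t\|E(t)\|^2$.

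The diagonal of $E(t)$ has norm at most one. The real and imaginary parts of the remainder are symmetric, with independent, centered, bounded entries above the diagonal. Such matrices have expected squared norm at most $Cn$ [22, Corollary 4.4.8]. Hence $\mathbb EZ^2\le C$.

**The case $K_0=K$.** Since $M$ has rank at most $K$, we have $\|U-\widehat U\|\le\|E\|$ and $\|\widehat U-M\|_F^2\le8K\|E\|^2$. Since $M$ has at most $K$ distinct rows, the $k$-means guarantee gives $\|(I-\Pi)\widehat U\|_F^2\le\gamma\|\widehat U-M\|_F^2$. Therefore
$$\|(I-\Pi)U\|\le(1+\sqrt{8\gamma K})\|E\|,$$
which gives $R(K)\le CZ$.

**The case $K_0<K$.** Let $n_0=c_0n/K$. Rows of $M$ from different communities are at distance at least $\sqrt{n_0}\,d^*$, while $\Pi M$ has fewer than $K$ distinct rows. So the row of some community is at distance at least $\sqrt{n_0}\,d^*/2$ from every row of $\Pi M$. Summing over that community gives
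$$\|(I-\Pi)M\|_F\ge n_0d^*/2.$$
This matrix has rank at most $K$, so its operator norm is at least $n_0d^*/(2\sqrt K)$. Subtracting $\|E\|$ and dividing by $\sqrt{nK_0}$ proves the claim. ∎

### A.4 Proof of Theorem 2

If $K\ge2$, Lemma 2 gives $d^*\ge C_0^{-r}\sqrt{I_r}\,\Delta_r^*$. Hence $c_0\sqrt n\,d^*/(2K^2)\ge2t_n$ for large $n$. By Theorem 1, $\widehat K\ne K$ then requires $Z\ge ct_n$. The same is true when $K=1$. This event has probability at most $C/t_n^2$, uniformly over the models considered. ∎

### A.5 Proof of Theorem 3

Entries of $S$ outside $V\times V$ are independent of the others and have the same law under both hypotheses. An odd last layer adds the same independent noise under both. We may therefore restrict attention to $V$ and assume $L=2m$, which changes $I_r$ by a factor of at most $C^r$.

We use the notation of Lemma 4 in Appendix B. Put $J=C^rI_r$, with the constant of that lemma, and choose $C_1$ so that $nJ\to0$. Write $\sigma_{ij}=\sigma_i\sigma_j$ for the products of signs. The likelihood ratio is
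$$\Lambda=\mathbb E_\sigma\prod_{i<j}\big(1+\sigma_{ij}u(S_{ij})+v(S_{ij})\big).$$
Let $\widetilde\Lambda=\Lambda\,\mathbf 1\{S_{ij}\in\mathcal W\text{ for all }i<j\}$. By Hoeffding's inequality, each of $P_0,P_+,P_-$ gives $\mathcal W^c$ probability at most $\tau=2e^{-2c_1^2L}$. Since $L/\log n\to\infty$, we have $n^2\tau\to0$. Thus $\mathbb E_0\widetilde\Lambda\to1$.

Let $\langle\cdot,\cdot\rangle$ be the inner product of $L^2(P_0)$ restricted to $\mathcal W$. For signs $s,s'$,
$$\sum_{k\in\mathcal W}\frac{P_s(k)P_{s'}(k)}{P_0(k)}=P_s(\mathcal W)+P_{s'}(\mathcal W)-P_0(\mathcal W)+\langle su+v,s'u+v\rangle .$$
The first three terms sum to at most $1+\tau$. With $\sigma'$ an independent copy of $\sigma$, it follows that
$$\mathbb E_0\widetilde\Lambda^2\le\mathbb E\exp\sum_{i<j}\Big[\tau+\langle v,v\rangle+\sigma_{ij}\sigma'_{ij}\langle u,u\rangle+(\sigma_{ij}+\sigma'_{ij})\langle u,v\rangle\Big].$$

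For large $n$, Lemma 4 gives $\langle v,v\rangle\le J^2$, $\langle u,u\rangle\le J$ and $|\langle u,v\rangle|\le J$. Each of the three sums of signs has absolute value at most $(Y^2+n)/2$, for some $Y$ distributed as a sum of $|V|\le n$ fair signs. Hölder's inequality and the bound $\mathbb Ee^{aY^2}\le(1-2an)^{-1/2}$ give
$$\mathbb E_0\widetilde\Lambda^2\le\exp\big(n^2\tau+n^2J^2+\tfrac32nJ\big)(1-3nJ)^{-1/2}\to1 .$$
Hence $\widetilde\Lambda\to1$ in $L^2(\mathbb P_0)$. Since $\mathbb E_0(\Lambda-\widetilde\Lambda)\to0$, we conclude that $\mathbb E_0|\Lambda-1|\to0$. ∎

### A.6 Proof of Theorem 4

**Regime (a).** Put $r=2+\lfloor1/\alpha\rfloor$, so that $\alpha(r-2)<1<\alpha(r-1)$.

If $W_1^*\ge(1+\epsilon)\eta_n$, Lemma 1(a) bounds $\Delta_r^*$ below by a positive constant. Also $nI_r=n^{1-\alpha(r-2)+o(1)}$, which dominates $K_{\max}^4(\log n)^2$. Theorem 2 applies uniformly over the class.

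For the converse, Lemma 1(b) supplies $\lfloor L/2\rfloor$-point profiles with equal first $r$ moments and distance at least $(1-o(1))\eta_n$. Since $nI_{r+1}=n^{1-\alpha(r-1)+o(1)}\to0$, Theorem 3 applies with $r+1$ in place of $r$ and $K_0=1$. Condition the signs on Assumption 2, which changes $\mathbb P_1$ by $o(1)$ in total variation. All the resulting models lie in $\mathcal P((1-\epsilon)\eta_n)$. The error probabilities of any estimator under $\mathbb P_0$ and $\mathbb P_1$ sum to at least $1-o(1)$, which proves the claim.

**Regime (b).** Put $s=\log n/\log(L/\log n)$. Then $s\to\infty$ and $s^2/L\to0$. If $r\sim\beta s$ for a fixed $\beta>0$, then $\log(L/r)\sim\log(L/\log n)$, $C^r=n^{o(1)}$ and $L^2=n^{o(1)}$. Together with (1), this gives
$$nI_r=n^{1-\beta+o(1)},\qquad(1-2\delta)\kappa_r\sim\eta_n/\beta. \tag{3}$$

For the upper bound, take $r=\lfloor(1-\epsilon/4)s\rfloor$. For large $n$, (3) gives
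$$(1+\epsilon)\eta_n\ge(1+\epsilon/4)(1-2\delta)\kappa_r.$$
By Lemma 1(a) and (1), $\Delta_r^*\ge\epsilon C^{-r}$. This exceeds $(C_0r/L)^{r/2}$ for large $n$, because $r/L\to0$. By (3), $nI_r(\Delta_r^*)^2C_0^{-2r}\ge n^{\epsilon/4-o(1)}$, so Theorem 2 applies.

For the lower bound, take $r=\lceil(1+\epsilon/2)s\rceil$. Since $r^2/L\to0$, Lemma 1(b) gives profiles with equal first $r$ moments and distance at least $(1-o(1))\eta_n/(1+\epsilon/2)$. By (3), $nC_1^{r+1}I_{r+1}=n^{-\epsilon/2+o(1)}\to0$. We conclude from Theorem 3 as in regime (a). ∎

### A.7 Proof of Corollary 1

By the computation in Appendix A.1, the profiles $\mu$ of $(a_\ell)$ and $\nu$ of $(b_\ell)$ have the same first $r-1$ moments. Their $r$-th moments differ by a nonzero constant, because $\mathsf T_r$ equals $1$ on one set of cosines and $-1$ on the other. Part (a) now follows from Theorem 2. Part (b) follows from Theorem 3, since the stated one-community model has profile $(\mu+\nu)/2$.

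For (c), both algorithms of [11] first compute $T(1)=\operatorname{tr}(\widetilde A^3)/\sqrt6$. The matrix $\widetilde A$ has zero diagonal and off-diagonal entries $(S_{ij}-\bar S)/\sqrt{n\widehat D}$. Here $\bar S$ is the off-diagonal average of $S$, and $\widehat D=\sum_\ell\hat p_\ell(1-\hat p_\ell)\ge cL$ with probability tending to one.

Let $X$ have zero diagonal and off-diagonal entries $(S_{ij}-L/2)/\sqrt{nL}$. Given the labels, these entries are independent, centered and sub-Gaussian at scale $n^{-1/2}$. Distinct triangles are uncorrelated, so $\operatorname{tr}X^3=O_P(1)$. Also $\|X\|=O_P(1)$.

Centering at $\bar S$ instead of $L/2$ perturbs $X$ by a matrix of Frobenius norm $O_P(n^{-1/2})$, and hence of nuclear norm $O_P(1)$. This changes the cubic trace by $O_P(1)$. Thus $T(1)=O_P(1)$, and both algorithms stop at $K_0=1$ with probability tending to one. ∎

## Appendix B Useful theoretical results

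### B.1 Points with prescribed Chebyshev sums

**Lemma 3.** Let $N=r+1$, and let $p_1,\dots,p_r$ be real with $\sum_k|p_k|/k\le1/3$. There are points $x_1,\dots,x_N$, one between each two consecutive extrema of $\mathsf T_N$ on $[-1,1]$, such that $\sum_j\mathsf T_k(x_j)=p_k$ for $1\le k\le r$.

*Proof.* Write
$$\exp\Big(-2\sum_{k\le r}p_kz^k/k\Big)=1+\sum_{k\ge1}b_kz^k.$$
Then $\sum_k|b_k|\le e^{2/3}-1<1$. So $Q=\mathsf T_N+\sum_{k=1}^rb_k\mathsf T_{N-k}$ has the sign of $\mathsf T_N$ at each of the $N+1$ extrema, and has one root $x_j$ in each gap. Substituting $x=(z+z^{-1})/2$ gives
$$\prod_{j=1}^N(1-2x_jz+z^2)=2z^NQ(x)=1+\sum_{k=1}^rb_kz^k+O(z^{r+1}).$$
The logarithm of the left side is $-2\sum_{k\ge1}\frac{z^k}k\sum_j\mathsf T_k(x_j)$. Comparing coefficients proves the lemma. ∎

### B.2 Likelihood ratios of Poisson binomial laws

Let $L=2m$, and let $\mu,\nu$ be the profiles of $a_1,\dots,a_m$ and $b_1,\dots,b_m$ in $[\delta,1-\delta]$. Put
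$$f(\zeta)=\prod_{j=1}^m(1-a_j+a_je^\zeta),\qquad g(\zeta)=\prod_{j=1}^m(1-b_j+b_je^\zeta).$$
Let $P_+,P_-,P_0$ be the laws with moment generating functions $f^2,g^2,fg$. Define
$$u=\frac{P_+-P_-}{2P_0},\qquad v=\frac{P_++P_--2P_0}{2P_0},$$
so that $P_\pm/P_0=1\pm u+v$.

**Lemma 4.** Suppose that $r\ge3$ and that $\mu,\nu$ have the same first $r-1$ moments. Let $\bar s$ be the common mean of the three laws. There is $c_1=c_1(\delta)>0$ such that, with $\mathcal W=\{k\in\{0,\dots,L\}:|k-\bar s|\le c_1L\}$,
$$\sum_{k\in\mathcal W}P_0(k)u(k)^2\le C^rI_r,\qquad\sum_{k\in\mathcal W}P_0(k)v(k)^2\le(C^rI_r)^2 .$$

*Proof.* Put $\omega(\zeta)=L(3|\zeta|)^r$. For $|\zeta|\le1/3$, expand $D=\log(f/g)$ in powers of $z=e^\zeta-1$, where $|z|\le1.2|\zeta|$. The first $r-1$ terms vanish, so $|D|\le\omega$. We have
$$\tfrac12(f^2-g^2)=fg\sinh D,\qquad\tfrac12(f-g)^2=fg(\cosh D-1),\qquad|fg|e^{|\operatorname{Re}D|}=\max(|f|^2,|g|^2).$$
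It follows that
$$\tfrac12|f^2-g^2|\le\omega\max(|f|^2,|g|^2),\qquad\tfrac12|f-g|^2\le\omega^2\max(|f|^2,|g|^2). \tag{4}$$
These bounds also hold for $|\zeta|>1/3$, because $\omega\ge2$ there.

Fix $k\in\mathcal W$, and put $x=(k-\bar s)/\sqrt L$. Tilting $P_0$ by $e^{ys}$ with $|y|\le1/3$ gives a Poisson binomial law with parameters in $[\delta/2,1-\delta/2]$, and hence with variance at least $cL$. If $c_1$ is small, some $y$ with $|y|\le C|x|/\sqrt L\le1/3$ makes the tilted mean equal to $k$.

A Poisson binomial law with an integer mean has its mode at that mean [23]. By Chebyshev's inequality, the tilted probability of $k$ is therefore at least $c/\sqrt L$. In other words,
$$P_0(k)\ge c\,f(y)g(y)e^{-ky}/\sqrt L. \tag{5}$$

After decreasing $c_1$, we have $|D(y)|\le L(3|y|)^3\le x^2/4$. The elementary bound on the characteristic function of a sum of Bernoulli variables then gives, for $|t|\le\pi$,
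$$\max\big(|f(y+it)|^2,|g(y+it)|^2\big)\le f(y)g(y)\,e^{x^2/4-cLt^2}. \tag{6}$$

The sequences $uP_0$ and $vP_0$ have generating functions $\frac12(f^2-g^2)$ and $\frac12(f-g)^2$. Fourier inversion along $\zeta=y+it$, together with (4)–(6), yields
$$|u(k)|\le C\sqrt L\,e^{x^2/4}\int_{-\pi}^{\pi}\omega(y+it)e^{-cLt^2}dt\le C^re^{x^2/4}L\Big(\frac{x^2+r}L\Big)^{r/2}.$$
The same calculation with $\omega^2$ yields
$$|v(k)|\le C^re^{x^2/4}L^2\Big(\frac{x^2+r}L\Big)^{r}.$$

Hoeffding's inequality gives $\mathbb E_{P_0}e^{x^2}\le C$. Consequently $\mathbb E_{P_0}\big[e^{x^2/2}(x^2+r)^q\big]\le(Cr)^q$ for $q\in\{r,2r\}$. Squaring the two pointwise bounds and summing against $P_0$ completes the proof. ∎
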